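# Simultaneously Optimal Error Exponents for Confidence Sets in Smooth Conditional Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency results for identified sets are tied to a metric and a parametrization. This paper shows that, under conditional moment inequalities, one confidence set has the optimal polynomial error exponent for every measure of outer accuracy at once. I consider bounded moment functions that are smooth in the parameter. The data have continuous covariates, a nonsingular conditional variance, and conditional moments that satisfy smoothness and margin conditions. For every region of the parameter space, I determine the smallest probability with which a nonparametrically valid confidence set can meet that region. It equals an explicit capacity, up to a factor $n^{o(1)}$ and a remainder smaller than any power of $1/n$. I then construct a single confidence set, valid in finite samples, that attains this bound for all regions. Neither convexity nor a constraint qualification is required, and the inequalities may bind in a degenerate way. For moment functions that are polynomial in the parameter, an arbitrarily small increase in sample size reduces the factor to a power of $\log n$. An example shows that some such power is unavoidable.

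**Keywords:** partial identification, conditional moment inequalities, asymptotic optimality, capacity.

**JEL Classification Codes:** C12, C13, C14.

## 1. Introduction

Can one report on a partially identified parameter be as precise as possible for every use that readers will make of it? One reader cares about the whole identified set, another about a few coefficients, and a third about a nonlinear counterfactual. Kaido and Santos (2014) give an efficiency bound for convex identified sets. Ito (2026) derives a Hausdorff bound for non-convex sets defined by finitely many moment restrictions. He also stresses a limitation of such results: a nonlinear map distorts Hausdorff distances, so optimality for the primitives need not pass to the object of interest.

This paper answers the question, at the level of error exponents, for confidence sets in conditional moment inequality models. A claim about the outer accuracy of a confidence set $\mathcal C$ is a claim that $\mathcal C$ misses some region $A$. All such claims are therefore described by the hitting probabilities $P(\mathcal C\cap A\neq\emptyset)$. I construct a confidence set $\mathcal C_n^*$ such that, under Assumptions 3.1–3.3, for any $\varepsilon,L>0$ and all large $n$,

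$$
P^n(\mathcal C_n^*\cap A\neq\emptyset)\;\le\; n^{\varepsilon}\,P^n(\mathcal C\cap A\neq\emptyset)+n^{-L}. \tag{1}
$$

This holds for **every** Borel region $A$ and **every** valid confidence set $\mathcal C$. The competitor may be designed with knowledge of both $A$ and $P$. The set $\mathcal C_n^*$ uses neither.

**Empirical relevance.** Conditional inequalities arise from interval data (Manski and Tamer, 2002) and from revealed preference (Pakes et al., 2015), among other sources. Researchers usually report projections or counterfactuals, and separate methods have been developed because projecting a joint confidence set can be wasteful (Bugni et al., 2017; Kaido et al., 2019). By (1), every image of $\mathcal C_n^*$ has the best polynomial error exponent available to any valid procedure for that image. Exponents are fine enough to determine leading constants in convergence rates, as the example of Section 2 shows.

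**Theoretical framework.** A false parameter $\theta$ violates the inequalities at some covariate values. Let $\iota_\theta(x)$ be the information against $\theta$ in an observation with $X=x$. The central object is the *shared information*

$$
I(\theta,\vartheta)=\mathbb E\min\{\iota_\theta(X),\iota_\vartheta(X)\}.
$$

My first result is that no valid confidence set meets $A$ with probability much smaller than the capacity of $A$ for the kernel $e^{nI(\theta,\vartheta)}$. The second is that $\mathcal C_n^*$ attains this bound. It tests each $\theta$ with its estimated optimal instrument, and also with each part of that instrument that $\theta$ shares with another parameter value. The third result is that the factor in (1) cannot be replaced by a constant, for any choice of $\mathcal C_n^*$.

The comparison has limits. It concerns confidence sets whose validity does not rest on smoothness of the conditional moments. It is not sharp for regions whose best hitting probability is a constant. Attainment excludes inequalities that bind on a set of positive probability, so the results do not contain the root-$n$ theory of Ito (2026).

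**1.1. Literature.** Inference on conditional moment inequalities is developed by Andrews and Shi (2013) and Chernozhukov et al. (2013). The closest econometric paper is Armstrong (2014), who obtains adaptive Hausdorff rates for confidence regions. With $p$ covariates and quadratic contact, the rate is $(\log n/n)^{2/(4+p)}$. Armstrong and Chan (2016) and Chetverikov (2018) give rate-optimal multiscale tests, and Armstrong (2018) compares test statistics through their rates. The closest result on constants is Dümbgen (2003). His bands for shape-restricted curves attain a sharp constant pointwise, and lose a constant factor in supremum distance. Each of these results fixes its measure of accuracy in advance.

Comparing type II error exponents at a fixed level goes back to Hodges and Lehmann (1956). Canay (2010) proves large-deviation optimality of empirical likelihood for a single hypothesis about finitely many inequalities. The result here concerns the joint rejection of arbitrary, drifting collections of hypotheses.

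Several tools are borrowed. The optimal instrument is the inequality analogue of that of Chamberlain (1987). Comparisons between hitting probabilities and capacities appear in Lyons (1992) and Benjamini et al. (1995). Second moments of mixed likelihood ratios, with and without truncation, are standard in detection problems (Addario-Berry et al., 2010; Butucea and Ingster, 2013). Finite-sample validity comes from sample splitting and nonnegative products, as in Wasserman et al. (2020) and Waudby-Smith and Ramdas (2024). The interplay of smoothness and margin resembles that in Audibert and Tsybakov (2007). To my knowledge, the shared-information kernel and the simultaneous comparison (1) are new.

**1.2. Organization.** Section 2 gives an example and Section 3 sets up the model. Section 4 states the lower bound. Section 5 constructs $\mathcal C_n^*$ and establishes (1). Section 6 shows that a diverging factor is necessary, and Section 7 concludes. The Appendix contains the proofs.

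## 2. Motivating example

Suppose a latent outcome has conditional mean $\theta_0+\theta_1'X$, and the data record a bounded variable $Y$ that lies above the outcome. This is one side of an interval regression, and it gives

$$
\mathbb E[\theta_0+\theta_1'X-Y\mid X]\le 0,\qquad \theta\in[-p,p]\times[0,1]^p .
$$

**Identified set.** Let $X$ be uniform on $[0,1]^p$ and $Y=\|X\|^2/2+\xi$, where $\xi$ is an independent fair sign. The conditional moment is

$$
h(\theta)-\|x-\theta_1\|^2/2,\qquad h(\theta):=\theta_0+\|\theta_1\|^2/2 . \tag{2}
$$

The identified set is $\{h\le0\}$. A false $\theta$ can be refuted only by observations within distance $\sqrt{2h(\theta)}$ of $\theta_1$.

**Competing uses.** Suppose a reader wants an upper bound on the intercept for all slopes in a $k$-dimensional cube $Z\subset(0,1)^p$, where $0\le k\le p$. This reader wants the confidence set to miss

$$
A_n(Z,c):=\left\{\theta:\ \theta_1\in Z,\ h(\theta)\ge (c\log n/n)^{2/(4+p)}\right\}, \tag{3}
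$$

with $c>0$ as small as possible. The larger $k$ is, the more separate violations must be detected in the same sample. A critical value calibrated to the whole boundary could thus be too large for a reader with a small $k$. The question is whether one set can serve all readers.

## 3. Modeling framework

**3.1. Problem settings.** The observations $W_i=(X_i,Y_i)$, $i\le n$, are i.i.d. and Euclidean, with $X_i\in\mathcal X=[0,1]^p$. The parameter space $\Theta\subset\mathbb R^d$ is a compact box. Given a measurable moment function $m$ with values in $\mathbb R^J$, the identified set under a law $Q$ is

$$
\Theta_I(Q):=\{\theta\in\Theta:\ \mathbb E_Q[m(\theta,W)\mid X]\le 0\ \text{ a.s.}\}.
$$

A confidence set $\mathcal C$ may be randomized, and its graph is assumed to be Borel. It is *valid at level $1-\alpha$*, where $\alpha\in(0,1)$, if

$$
Q^n(\theta\in\mathcal C)\ge1-\alpha\qquad\text{for every law $Q$ and every }\theta\in\Theta_I(Q). \tag{4}
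$$

This is the coverage notion of Imbens and Manski (2004). Sets that cover all of $\Theta_I(Q)$ also satisfy it. Probabilities of hitting events are taken in the completed measure.

**Assumption 3.1 (Moment function).** We have $\|m\|\le1$. The map $\theta\mapsto m(\theta,w)$ is infinitely differentiable, and each derivative is bounded uniformly in $(\theta,w)$.

The bound $1$ is a normalization, and the moment functions in the examples are understood to be rescaled. I speak of the *polynomial case* if, in addition, $m$ is a polynomial in $\theta$ of bounded degree.

Accuracy is evaluated at a law $P$. Let $\mu(\theta,x)$ and $\Sigma(\theta,x)$ be the mean and variance of $m(\theta,W)$ under a fixed version of the conditional law given $X=x$.

**Assumption 3.2 (Distribution).** (i) $X$ has a density that is bounded above and away from zero. (ii) The eigenvalues of $\Sigma(\theta,x)$ are bounded away from zero. (iii) For an integer $s\ge1$, the functions $\mu(\theta,\cdot)$ and $\Sigma(\theta,\cdot)$ are $C^s$, with derivatives bounded uniformly in $\theta$.

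**3.2. Shared information and capacity.** Define the local information by

$$
\iota_\theta(x):=\max_{\lambda\in\mathbb R^J_+}\left\{\lambda'\mu(\theta,x)-\tfrac12\lambda'\Sigma(\theta,x)\lambda\right\}, \tag{5}
$$

and let the optimal instrument $\lambda_\theta(x)$ be the maximizer. If $J=1$, then $\lambda_\theta=\mu_+/\Sigma$ and $\iota_\theta=\mu_+^2/(2\Sigma)$. Put

$$
I(\theta,\vartheta):=\mathbb E_P[\iota_\theta(X)\wedge\iota_\vartheta(X)],\qquad I(\theta):=I(\theta,\theta).
$$

The last assumption says that a parameter with little information against it is close to binding only on a small set of covariates. It is needed for attainment only.

**Assumption 3.3 (Margin).** There are $\gamma>p/s$ and $C<\infty$ such that, for all $\theta\in\Theta$ and $t>0$ with $I(\theta)\le t^{2+\gamma}$,

$$
P\left(\max\nolimits_j\mu_j(\theta,X)\ge -t\right)\le Ct^\gamma .
$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, either of the following conditions implies Assumption 3.3 for a suitable $s$.*

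*(a) Assumption 3.2 (iii) holds for every $s$, and no $\mu_j(\theta,\cdot)$ has a zero of infinite order.*

*(b) We have $s\ge3$, and for every $\theta\in\Theta_I(P)$, each zero of each $\mu_j(\theta,\cdot)$ is an interior point with a negative definite Hessian.*

*Proof.* See Appendix B.1. □

Case (a) allows inequalities to bind on curves, at singular points and on the boundary of $\mathcal X$. Several of them may bind at the same point. No assumption restricts the rank of their derivatives in $\theta$, so the identified set may have cusps, corners or an empty interior.

**Definition 3.5 (Capacity).** For $t>0$ and a finitely supported measure $\nu$ on $\Theta$, let

$$
\mathcal E_t(\nu):=\sum_{\theta,\vartheta}e^{tI(\theta,\vartheta)}\nu(\theta)\nu(\vartheta).
$$

The capacity of $A\subset\Theta$ is $\operatorname{Cap}_t(A):=\sup_\pi 1/\mathcal E_t(\pi)$, where $\pi$ ranges over finitely supported probability measures on $A$. The empty set has capacity zero.

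A single point has capacity $e^{-tI(\theta)}$. More generally, suppose $A$ has $M$ points, with $I(\theta)=a+b$ and $I(\theta,\vartheta)=a$ for $\theta\ne\vartheta$. This happens when the points have one violation in common and otherwise fail on disjoint sets of covariates. The uniform measure has the least energy, so

$$
\operatorname{Cap}_n(A)=e^{-na}\frac{M}{M-1+e^{nb}}\asymp\min\left\{e^{-na},\ Me^{-n(a+b)}\right\}. \tag{6}
$$

The first term corresponds to testing only the common violation. The second corresponds to testing each point with its own optimal instrument. Neither strategy is best for every $A$.

**3.3. Example revisited.** Let $\omega_p$ be the volume of the unit ball, and put $\kappa:=2^{2+p/2}\omega_p/\{(p+2)(p+4)\}$.

**Proposition 3.6.** *The model of Section 2 satisfies Assumptions 3.1–3.3, and*

$$
\operatorname{Cap}_n(A_n(Z,c))=n^{-\left(\kappa c-k/(4+p)\right)_++o(1)} .
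$$

*The region contains $n^{k/(4+p)+o(1)}$ points that have $nI(\theta)=\kappa c\log n$ and share no information.*

*Proof.* See Appendix B.1. □

## 4. Efficiency bound for confidence sets

In the statements below, neither the threshold for large $n$ nor the constant $K$ depends on $A$ or on $\mathcal C$.

**Theorem 4.1 (Capacity bound).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\alpha,\varepsilon\in(0,1)$ and $L>0$. For all large $n$, every confidence set $\mathcal C$ valid at level $1-\alpha$, and every Borel $A\subset\Theta$,*

$$
P^n(\mathcal C\cap A\neq\emptyset)\ \ge\ n^{-\varepsilon}\operatorname{Cap}_n(A)-n^{-L}.
$$

*In the polynomial case, the right side may be replaced by $(\log n)^{-K}\operatorname{Cap}_{(1+\varepsilon)n}(A)-n^{-L}$, for some $K<\infty$.*

*Proof.* See Appendix B.2. □

When the region has many points to spare, the argument also gives a bound that does not vanish.

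**Proposition 4.2.** *Suppose Assumptions 3.1 and 3.2 hold. Let $A_n$ be nonempty sets of at most $n^d$ points such that, for some $a>0$ and all large $n$,*

$$
|A_n|^{-2}\sum_{\theta,\vartheta\in A_n}\left(e^{nI(\theta,\vartheta)}-1\right)\le n^{-a}.
$$

*Then any confidence sets $\mathcal C_n$ valid at level $1-\alpha$ satisfy $\liminf_n P^n(\mathcal C_n\cap A_n\ne\emptyset)\ge1-\alpha$.*

*Proof.* See Appendix B.2. □

*Remark 4.3.* The proofs use (4) only at certain laws whose densities with respect to $P$ tend to one uniformly. Since $\alpha$ is arbitrary, they also cover procedures that are asymptotically valid, uniformly over a class containing these laws. The conditional means under these laws are Lipschitz but have kinks. A procedure whose validity relies on more smoothness is not subject to the bound.

## 5. A confidence set that attains the bound

**5.1. Construction.** Define the *shared instrument*

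$$
\lambda_{\theta\vartheta}(x):=\lambda_\theta(x)\min\left\{1,\sqrt{\iota_\vartheta(x)/\iota_\theta(x)}\right\}, \tag{7}
$$

with value zero where $\iota_\theta(x)=0$. It scales down the optimal instrument for $\theta$ wherever there is less information against $\vartheta$. The procedure estimates these instruments and averages the resulting tests.

Partition $\Theta$ into $N=O(n^d)$ boxes of diameter at most $1/n$. Let $\Theta_n$ contain one point from each box, and write $[\theta]$ for the point that represents $\theta$. Set aside $\lceil n/\log n\rceil$ observations as a pilot sample, and let $\mathcal M$ index the others. Put $\|g\|_n^2:=\sum_{i\in\mathcal M}\|g(X_i)\|^2$.

*Step 1 (Pilot).* For each integer $1\le s\le\log n$, split $\mathcal X$ into $\lceil n^{1/(2s+p)}\rceil^p$ equal cubes. For $\theta\in\Theta_n$, use the pilot observations in each cube to regress the entries of $m$ and $mm'$ on polynomials of degree less than $s$. Use a generalized inverse if necessary. This gives $\hat\mu$ and $\hat\Sigma$. Plugging them into (5) and (7) gives $\hat\lambda_{\theta\vartheta}$, which is set to zero wherever either estimated variance is not positive definite.

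*Step 2 (Dictionary).* For $\theta\in\Theta_n$, go through the functions $\hat\lambda_{\theta\vartheta}$, $\vartheta\in\Theta_n$, in a fixed order. Keep a function if its $\|\cdot\|_n$-distance from each function already kept exceeds $(\log n)^{-2}$. Call the resulting list $\mathcal D_s(\theta)$.

*Step 3 (Test).* For $\theta\in\Theta$, compute

$$
T_n(\theta):=\sum_{1\le s,k\le\log n}\frac{2^{-s-k}}{|\mathcal D_s([\theta])|}\sum_{g\in\mathcal D_s([\theta])}\ \prod_{i\in\mathcal M}\left\{1+2^{-k}g(X_i)'m(\theta,W_i)\right\}, \tag{8}
$$

omitting the terms with $2^{-k}\max_{i\in\mathcal M}\|g(X_i)\|>1/2$. Report

$$
\mathcal C_n^*:=\{\theta\in\Theta:\ T_n(\theta)<1/\alpha\}.
$$

The construction does not require knowledge of $s$ or $\gamma$.

**5.2. Simultaneous optimality.**

**Theorem 5.1 (Attainment).** *Suppose Assumption 3.1 holds.*

*(a) For every $n\ge3$, the set $\mathcal C_n^*$ is valid at level $1-\alpha$.*

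*(b) Suppose $P$ satisfies Assumptions 3.2 and 3.3. Fix $\varepsilon\in(0,1)$ and $L>0$. For all large $n$ and every Borel $A\subset\Theta$,*

$$
P^n(\mathcal C_n^*\cap A\neq\emptyset)\ \le\ n^{\varepsilon}\operatorname{Cap}_n(A)+n^{-L}.
$$

*In the polynomial case, the right side may be replaced by $(\log n)^{K}\operatorname{Cap}_{(1-\varepsilon)n}(A)+n^{-L}$, for some $K<\infty$.*

*Proof.* See Appendix B.3. □

The two bounds together give the main result.

**Theorem 5.2 (Simultaneous optimality).** *Suppose Assumptions 3.1–3.3 hold. Fix $\alpha',\varepsilon\in(0,1)$ and $L>0$. For all large $n$, inequality (1) holds for every Borel $A\subset\Theta$ and every $\mathcal C$ valid at level $1-\alpha'$. In the polynomial case, if $\mathcal C$ uses only $\lfloor(1-\varepsilon)n\rfloor$ observations, then $n^\varepsilon$ in (1) may be replaced by $(\log n)^K$, for some $K<\infty$.*

*Proof.* See Appendix B.3. □

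To apply the theorem, let $F$ be a Borel map from $\Theta$ into a metric space with distance $\rho$. Take

$$
A=\{\theta:\rho(F(\theta),F(\Theta_I(P)))>r_n\}.
$$

The preimage under $F$ of a valid confidence set for $F(\theta)$ is a valid confidence set for $\theta$. Suppose some such procedure stays within $r_n$ of $F(\Theta_I(P))$, except with probability $n^{-a}$. Then $F(\mathcal C_n^*)$ stays within the same $r_n$, except with probability $n^{-a+o(1)}$. The radius is not inflated, and the comparison does not require knowing the rate of convergence.

In Section 2, the threshold is $c=k/\{(4+p)\kappa\}$. Above it, $\mathcal C_n^*$ misses $A_n(Z,c)$ with probability tending to one. Below it, Propositions 3.6 and 4.2 show that every valid set meets $A_n(Z,c)$ with probability at least $1-\alpha-o(1)$. The same set therefore attains the sharp constant for every $Z$ and every $k\ge1$.

## 6. The price of simultaneity

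A diverging factor in Theorem 5.2 is a feature of the problem. Let $p=2$, $Y\in[-1,1]$, $\Theta=[1/4,3/4]^2\times[-1,1]$, and

$$
m(\theta,W)=Y+\theta_3-(X_1-\theta_1)^2(X_2-\theta_2)^2 . \tag{9}
$$

Under $P$, let $X$ be uniform and let $Y$ be an independent fair sign. This is a polynomial case, and Assumptions 3.1–3.3 hold by Lemma 3.4 (a).

**Theorem 6.1 (A power of $\log n$ is necessary).** *Consider (9), and fix $\alpha\in(0,1)$ and $q\in(0,1]$. There is $c>0$ with the following property. For any confidence sets $\mathcal C_n$ valid at level $1-\alpha$, there are rectangles $A_n$, and confidence sets $\mathcal C_n'$ that are valid at the same level and use only $\lfloor qn\rfloor$ observations, such that*

$$
P^n(\mathcal C_n\cap A_n\ne\emptyset)\ge1-\alpha-o(1),\qquad P^n(\mathcal C_n'\cap A_n\ne\emptyset)\le(\log n)^{-c}
$$

*for all large $n$.*

*Proof.* See Appendix B.4. □

The violation in (9) is a cross with pieces at many scales. Each piece is the only useful one for some reader, and a single test cannot spend its level on all of them.

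## 7. Discussion

Under the stated assumptions, the capacity of a region determines the best polynomial exponent for excluding it, and one confidence set attains all these exponents. At this resolution, the researcher need not choose a metric, a parametrization or a counterfactual in advance.

I have not determined the best power of $\log n$. I have also not proved attainment for conditional equalities or for inequalities that bind with positive probability. The construction uses a grid of order $n^d$ points and serves as a theoretical benchmark. Its numerical performance is not studied here.

## Appendices

## A. Some primers

**A.1. Notation.** Write $\ell:=\log n$ and $\eta:=\ell^{-2}$. A parameter $\theta$ is *near* if $nI(\theta)\le\ell^2$, and *far* otherwise. Positive constants $c,C,K$ may change from line to line. They never depend on $n$, $A$, $\mathcal C$ or the parameter values. An event is *overwhelming* if its complement has probability $O(n^{-L})$ for every $L$. All estimates are for large $n$.

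In general, put $\Gamma:=n^\beta$ for an arbitrary fixed $\beta>0$. In the polynomial case, let $\Gamma$ be a sufficiently large power of $\ell$. Exponents $K$ in expressions $\Gamma^K$ do not depend on $\beta$.

**A.2. Cited results.** Besides the inequalities of Hoeffding and Bernstein, I use three facts.

(F1) The sections of a semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ form a VC class (Stengle and Yukich, 1989).

(F2) Let a VC-subgraph class have envelope $G$. For every finite measure $\nu$ with $0<\|G\|_{L^2(\nu)}<\infty$ and every $r\in(0,1)$, the class is covered by $Cr^{-V}$ balls of $L^2(\nu)$-radius $r\|G\|_{L^2(\nu)}$. Here $C$ and $V$ depend only on the VC index (van der Vaart and Wellner, 1996, Theorem 2.6.7).

(F3) If $r\ge1$ and $|f^{(r)}|\ge c>0$ on an interval, then the part of that interval where $|f|\le t$ has measure at most $C_r(t/c)^{1/r}$ (Carbery et al., 1999).

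## B. Theoretical background

### B.1. Proofs for Section 3

**Lemma B.1.** *Consider (5) for bounded $\mu$, and for $\Sigma$ with eigenvalues in a compact subset of $(0,\infty)$.*

*(a) We have $\Sigma\lambda\ge\mu$, with equality in each coordinate where $\lambda_j>0$. Moreover, $\lambda'\mu=\lambda'\Sigma\lambda=2\iota$ and $\|\lambda\|\asymp\sqrt\iota\asymp\|\mu_+\|$.*

*(b) The quantities $\lambda$, $\sqrt\iota$ and (7) are Lipschitz functions of the means and variances that define them.*

*Under Assumptions 3.1 and 3.2, the function $I(\theta,\vartheta)$ is Lipschitz, and $\sup_x\|\lambda_\theta(x)\|\le n^{-c}$ for near $\theta$. Also, pointwise in $x$,*

$$
\lambda_{\theta\vartheta}'\Sigma(\theta,\cdot)\lambda_{\theta\vartheta}=2(\iota_\theta\wedge\iota_\vartheta)\le\lambda_{\theta\vartheta}'\mu(\theta,\cdot). \tag{B.1}
$$

*Proof.* The first statements in (a) are the Kuhn–Tucker conditions. They give $c\|\lambda\|^2\le\lambda'\mu\le\|\lambda\|\|\mu_+\|$ and $\|\mu_+\|\le\|\Sigma\lambda\|$.

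Adding the variational inequalities of two problems gives $(\lambda-\tilde\lambda)'(\Sigma\lambda-\mu-\tilde\Sigma\tilde\lambda+\tilde\mu)\le0$. Hence

$$
c\|\lambda-\tilde\lambda\|\le\|\mu-\tilde\mu\|+\|\Sigma-\tilde\Sigma\|\|\tilde\lambda\|.
$$

Next, $\sqrt{2\iota}=\|\Sigma^{1/2}\lambda\|$. With $\Sigma=\Sigma(\theta,x)$, the vector $\Sigma^{1/2}\lambda_{\theta\vartheta}$ is the projection of $\Sigma^{1/2}\lambda_\theta$ onto the ball of radius $\sqrt{2\iota_\vartheta}$. This projection is Lipschitz in both the vector and the radius, which proves (b).

The moments are Lipschitz in $\theta$, so $I$ is Lipschitz. They are also Lipschitz in $x$, so $I(\theta)\ge c\sup_x\|\mu_+(\theta,x)\|^{p+2}$. This gives the bound for near $\theta$. Finally, (B.1) follows from (a), because the scaling factor in (7) is at most one. □

*Proof of Lemma 3.4.* The $x$-derivatives of $\mu$ of order less than $s$ are jointly continuous in $(\theta,x)$, by the Arzelà–Ascoli theorem.

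In case (a), each $(\theta,x)$ has a convex neighborhood on which either $\mu_j$ or one of its repeated directional derivatives in $x$ is bounded away from zero. By (F3), Fubini's theorem and compactness, $P(|\mu_j(\theta,X)|\le t)\le Ct^\gamma$ uniformly, for some $\gamma>0$. Markov's inequality gives $P(\max_j\mu_j>t)\le CI(\theta)/t^2\le Ct^\gamma$. Now choose $s>p/\gamma$.

In case (b), take $\gamma=p/2$. Only small $t$ matters, and then $\theta$ is close to $\Theta_I(P)=\{I=0\}$. By compactness, $\{\mu_j\ge-t\}$ lies in boundedly many balls. On each of them, $\mu_j(\theta,\cdot)$ lies between two paraboloids with a common vertex, of height $h$ say, and with curvatures bounded above and below. Then $ch_+^{2+p/2}\le I(\theta)\le t^{2+p/2}$, so $h\le Ct$. Each ball therefore contributes volume at most $Ct^{p/2}$. □

*Proof of Proposition 3.6.* Lemma 3.4 (a) applies to (2). Put $r=(c\ell/n)^{2/(4+p)}$. If $\theta_1\in Z$ and $h(\theta)=r$, then

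$$
I(\theta)=\tfrac12\int(r-\|v\|^2/2)_+^2\,dv=\kappa r^{2+p/2}=\kappa c\ell/n .
$$

One can choose $\asymp r^{-k/2}=n^{k/(4+p)+o(1)}$ such points with disjoint violation sets. Formula (6) with $a=0$ gives the lower bound on the capacity.

For the upper bound, split $Z$ into $M=O((\delta\sqrt r)^{-k})$ pieces of diameter at most $\delta\sqrt r$. Two points of $A_n(Z,c)$ with slopes in the same piece satisfy

$$
I(\theta,\vartheta)\ge\tfrac12\int\left(r-(\|v\|+\delta\sqrt r)^2/2\right)_+^2dv=\kappa_\delta\, c\ell/n,
$$

where $\kappa_\delta\to\kappa$ as $\delta\to0$. By Cauchy–Schwarz, every probability measure on the region has energy at least $\max\{1,n^{\kappa_\delta c}/M\}$. Let $\delta\to0$. □

**B.1.1. Auxiliary lemmas.** The next two lemmas hold under Assumptions 3.1 and 3.2.

**Lemma B.2.** *Let $t\in[n/2,2n]$ and let $A\subset\Theta$ be nonempty.*

*(a) There is a probability measure $\pi$ on at most $N$ points of $A$ with $\mathcal E_t(\pi)\le C/\operatorname{Cap}_t(A)$.*

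*(b) There is a finitely supported measure $\nu$ on $A$, of mass at most $C\operatorname{Cap}_t(A)$, such that $\sum_\vartheta e^{tI(\theta,\vartheta)}\nu(\vartheta)\ge1$ for every $\theta\in A$.*

*(c) For $H>0$, we have $\operatorname{Cap}_t(A)\le\operatorname{Cap}_t(\{\theta\in A:nI(\theta)\le H\})+Cn^de^{-H/2}$.*

*(d) For $t\le t'\le2n$ and $B>0$, we have $\operatorname{Cap}_t(A)\le n^{B(t'-t)/n}\operatorname{Cap}_{t'}(A)+Cn^{d-B/2}$.*

*Proof.* Write $|\nu|$ for total mass. Optimizing over the mass shows that

$$
\operatorname{Cap}_t(A)=\sup_\nu\{2|\nu|-\mathcal E_t(\nu)\}, \tag{B.2}
$$

where $\nu$ ranges over finitely supported measures on $A$. Let $A'$ contain one point of $A$ from each grid box that $A$ meets. Moving points within their boxes changes the kernel by a bounded factor. Hence $\operatorname{Cap}_t(A')\le\operatorname{Cap}_t(A)\le C\operatorname{Cap}_t(A')$, which gives (a).

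On $A'$, the supremum (B.2) is attained by a measure of mass $\operatorname{Cap}_t(A')$. Its first-order conditions give $\sum_\vartheta e^{tI(\theta,\vartheta)}\nu(\vartheta)\ge1$ on $A'$. Multiplying $\nu$ by a constant extends this inequality to $A$, which proves (b).

The kernel is positive, so (B.2) shows that capacity is subadditive. If $nI(\theta)>H$ and $\vartheta$ lies in the same box as $\theta$, then $tI(\theta,\vartheta)\ge H/2-C$. A probability measure on such points therefore has energy at least $e^{H/2-C}/N$. This proves (c). For (d), take $H=B\ell$ and compare the two kernels on $\{nI(\theta)\le H\}$. □

**Lemma B.3.** *There are functions $\tilde\iota_\theta$ with $|\tilde\iota_\theta-\iota_\theta|\le1/n$ and the following properties. Let $\nu$ be any measure on $\mathcal X$ of mass at most $n$, and suppose $\int\iota_\theta\,d\nu\le2\ell^2$.*

*(a) Each of the families $\{\lambda_{\theta\vartheta}:\vartheta\in\Theta\}$ and $\{\lambda_{\vartheta\theta}:\vartheta\in\Theta\}$ splits into at most $\Gamma$ classes of $L^2(\nu)$-diameter at most $\eta/2$.*

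*(b) The sets $\{\tilde\iota_\theta\le\tilde\iota_\vartheta\}$ and $\{\tilde\iota_\theta<\tilde\iota_\vartheta\}$, $\vartheta\in\Theta$, split into at most $\Gamma$ classes. Any two sets $B,B'$ in one class satisfy $\int_{B\triangle B'}\iota_\theta\,d\nu\le\eta^2$.*

*Proof.* Split $\Theta$ into $O(n^{\beta/2})$ boxes of side at most $n^{-\beta/(2d)}$. On each box, replace $\mu$ and $\Sigma$ by their Taylor polynomials in the parameter. A fixed degree, depending on $\beta$, makes the error $O(n^{-3})$. In the polynomial case, use one box and no approximation. Define $\tilde\iota$ and $\tilde\lambda$ from these polynomials. By Lemma B.1, their errors are also $O(n^{-3})$.

Fix $\theta$ and a box for $\vartheta$. The approximating functions are then fixed semialgebraic functions of $\vartheta$ and of the finitely many Taylor coefficients at $x$. This is because the Kuhn–Tucker conditions are polynomial equations and inequalities. Treat the coefficients as coordinates of the sample point. By (F1), the coordinates of the instruments form VC-subgraph classes, and the sets in (b) form VC classes. Their indices do not depend on $n$.

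Both families of instruments have envelope $C\sqrt{\iota_\theta}+1/n$, whose $L^2(\nu)$-norm is at most $C\ell$. By (F2), a power of $\ell$ bounds the number of classes needed for each box. For (b), apply (F2) to indicators under the measure $\iota_\theta\,d\nu$. Summing over the boxes gives at most $\Gamma$ classes. □

### B.2. Proofs for Section 4

For near $\theta$, define

$$
u_\theta(W):=\lambda_\theta(X)'\{m(\theta,W)-\mu(\theta,X)\},\qquad dQ_\theta:=(1-u_\theta)\,dP .
$$

By Lemma B.1, we have $|u_\theta|\le n^{-c}$, $\mathbb E_P[u_\theta\mid X]=0$ and $\mathbb E_P[u_\theta^2\mid X]=2\iota_\theta(X)$. Thus $Q_\theta$ is a law with the same covariate distribution as $P$. The conditional mean of $m(\theta,W)$ under $Q_\theta$ is $\mu-\Sigma\lambda_\theta\le0$, so $\theta\in\Theta_I(Q_\theta)$. For Borel $B\subset\mathcal X$, put

$$
\Lambda_\theta(B):=\prod_{i\le n}\{1-u_\theta(W_i)1_B(X_i)\},\qquad H_\theta(B):=n\,\mathbb E_P[\iota_\theta1_B],
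$$

and write $\Lambda_\theta:=\Lambda_\theta(\mathcal X)=dQ_\theta^n/dP^n$.

**Lemma B.4.** *Fix $\varepsilon\in(0,1)$, and let $A$ consist of $O(n^d)$ near points. There are events $G_\theta$, $\theta\in A$, such that $Q_\theta^n(G_\theta)\to1$ uniformly and*

$$
\mathbb E_P\left[\Lambda_\theta\Lambda_\vartheta1_{G_\theta\cap G_\vartheta}\right]\le\Gamma^Ke^{(1+\varepsilon)nI(\theta,\vartheta)},\qquad\theta,\vartheta\in A .
$$

*Proof.* Let $\mathcal B_\theta$ consist of the sets in Lemma B.3 (b) with $\vartheta\in A$. Let $G_\theta$ be the event that

$$
\log\Lambda_\theta(B)\le(1+\varepsilon)H_\theta(B)+(4/\varepsilon)\log\Gamma+1\qquad\text{for all }B\in\mathcal B_\theta. \tag{B.3}
$$

Apply Lemma B.3 with $\nu=nP_X$, and choose a representative $B'$ of each class. With $\tau=\varepsilon/2$, a Taylor expansion gives

$$
\mathbb E_{Q_\theta}\Lambda_\theta(B')^\tau=\left\{\mathbb E_P(1-u_\theta1_{B'})^{1+\tau}\right\}^n\le e^{\tau(1+\tau)(1+o(1))H_\theta(B')}\le e^{\tau(1+\varepsilon)H_\theta(B')}.
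$$

By Markov's inequality, all representatives satisfy (B.3) without its last term, except with probability $\Gamma\cdot\Gamma^{-2}$.

Now let $B$ have representative $B'$. Under $Q_\theta$, the difference $\log\Lambda_\theta(B)-\log\Lambda_\theta(B')$ is a sum of independent terms bounded by $2n^{-c}$. Its mean and variance are $O(H_\theta(B\triangle B'))=O(\eta^2)$. For the mean, this uses

$$
0\le\mathbb E_P[(1-u_\theta)\log(1-u_\theta)\mid X]\le2\iota_\theta .
$$

By Bernstein's inequality, the difference exceeds one with probability at most $e^{-c\ell^4}$. A union bound over $\mathcal B_\theta$ shows that $Q_\theta^n(G_\theta)\to1$.

For the moment bound, let $B=\{\tilde\iota_\theta\le\tilde\iota_\vartheta\}$. Then $B\in\mathcal B_\theta$ and $B^c\in\mathcal B_\vartheta$. Factor the product as

$$
\Lambda_\theta\Lambda_\vartheta=\left[\Lambda_\theta(B)\Lambda_\vartheta(B^c)\right]\left[\Lambda_\theta(B^c)\Lambda_\vartheta(B)\right].
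$$

Since $H_\theta(B)+H_\vartheta(B^c)\le nI(\theta,\vartheta)+2$, the first bracket is at most $\Gamma^Ke^{(1+\varepsilon)nI(\theta,\vartheta)}$ on $G_\theta\cap G_\vartheta$. In the second bracket, each observation contributes exactly one factor, whose conditional mean under $P$ is one. That bracket is therefore nonnegative with mean one. □

*Proof of Theorem 4.1.* Put $t=(1+\varepsilon)n$, and let $A_0$ be the near part of $A$. If $A_0$ is nonempty, take $\pi$ from Lemma B.2 (a) for $A_0$, and define

$$
S:=\sum_\theta\pi(\theta)\Lambda_\theta1_{G_\theta}1\{\theta\in\mathcal C\}.
$$

Validity and Lemma B.4 give $\mathbb E_PS\ge1-\alpha-o(1)$ and $\mathbb E_PS^2\le\Gamma^K\mathcal E_t(\pi)$. If $S>0$, then $\mathcal C$ meets $A$. By Cauchy–Schwarz, $P^n(S>0)\ge(\mathbb E_PS)^2/\mathbb E_PS^2$. Lemma B.2 (c) with $H=\ell^2$ handles the far part. Hence, for every $L$,

$$
P^n(\mathcal C\cap A\ne\emptyset)\ge\Gamma^{-K}\operatorname{Cap}_{(1+\varepsilon)n}(A)-n^{-L}. \tag{B.4}
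$$

This proves the polynomial case. In general, put $B=2(d+L+2)$, and apply (B.4) with $L+1$ and $\varepsilon/(2B)$ in place of $L$ and $\varepsilon$. Use Lemma B.2 (d), and then choose $\beta$ so that $K\beta\le\varepsilon/2$. □

*Proof of Proposition 4.2.* The diagonal terms of the hypothesis give $nI(\theta)\le3d\ell$, so all points of $A_n$ are near. Let $S=|A_n|^{-1}\sum_\theta\Lambda_\theta1_{G_\theta}$. Then $\mathbb E_PS\to1$.

If $nI(\theta,\vartheta)\le n^{-a/2}$, two applications of Cauchy–Schwarz give

$$
\log\mathbb E_P\Lambda_\theta\Lambda_\vartheta\le2n\,\mathbb E_P\sqrt{\iota_\theta\iota_\vartheta}\le2n\sqrt{I(\theta,\vartheta)\{I(\theta)+I(\vartheta)\}}=o(1).
$$

For the other pairs, $e^{nI}\le2n^{a/2}(e^{nI}-1)$. By Lemma B.4, they contribute at most $2\Gamma^Kn^{3d\varepsilon-a/2}$ to $\mathbb E_PS^2$. This tends to zero if $\varepsilon$, and then $\beta$, are small enough. Hence $S\to1$ in $L^2(P^n)$, and

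$$
P^n(\mathcal C_n\cap A_n\neq\emptyset)\ge\mathbb E_P\left[S\,1\{\mathcal C_n\cap A_n\ne\emptyset\}\right]-o(1)\ge1-\alpha-o(1). \qquad\square
$$

### B.3. Proofs for Section 5

*Proof of Theorem 5.1 (a).* Let $\theta\in\Theta_I(Q)$. Condition on the pilot sample and on all covariates, which fixes the dictionaries. The instruments are nonnegative. Each product in (8) therefore has independent positive factors, each with mean at most one. The weights sum to at most one, so $\mathbb E_QT_n(\theta)\le1$. Markov's inequality gives (4). □

For the rest of this subsection, Assumptions 3.1–3.3 hold, and $s$ is the integer appearing in them. Only the terms of (8) with this $s$ are used. Let $\delta=2^{-k}$ be a small fixed number. Define

$$
\hat I(\theta,\vartheta):=\sum_{i\in\mathcal M}(\iota_\theta\wedge\iota_\vartheta)(X_i),\qquad e_n:=\ell^2n^{-s/(2s+p)},\qquad e_\theta(x):=e_n1\{\max\nolimits_j\mu_j(\theta,x)\ge-e_n\}.
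$$

**Lemma B.5.** *There is an overwhelming event $\mathcal G$, determined by the pilot sample and the covariates, on which the following hold for all $\theta,\vartheta\in\Theta$.*

*(i) We have $\|\hat\mu([\theta],x)-\mu(\theta,x)\|+\|\hat\Sigma([\theta],x)-\Sigma(\theta,x)\|\le e_n$ for all $x$.*

*(ii) If $\theta$ is near or $\vartheta=\theta$, then $|\hat I(\theta,\vartheta)-nI(\theta,\vartheta)|\le\delta nI(\theta,\vartheta)+C$.*

*(iii) We have $\|e_\theta\|_n^2\le n^{-c}\{1+nI(\theta)\}$.*

*Proof.* Each part uses a union bound over polynomially many events indexed by grid points.

(i) The pilot cubes have side $b\asymp n^{-1/(2s+p)}$ and expected counts of order $M:=nb^p/\ell$. Rescale each cube to unit size. By Bernstein's inequality and Assumption 3.2 (i), it is overwhelming that all counts are at most $CM$ and all Gram matrices have eigenvalues at least $cM$. Least squares reproduces Taylor polynomials, so the conditional bias is then $O(b^s)$. The noise in each coefficient is a weighted sum of bounded, conditionally independent, centered variables. Its squared weights sum to $O(1/M)$. Since $Me_n^2\asymp\ell^3$, Hoeffding's inequality gives (i). Rounding $\theta$ costs $O(1/n)$.

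(ii) For a sum $S$ of independent variables in $[0,v]$, Bernstein's inequality gives

$$
P\left(|S-\mathbb ES|>(\delta/3)\mathbb ES+v\ell^{3/2}\right)\le2e^{-c\delta\ell^{3/2}}.
$$

For near $\theta$, take $v\le n^{-c}$. For far $\theta=\vartheta$, take $v=C$ and note that $\ell^{3/2}=o(nI(\theta))$. Rounding costs $O(1)$, and $|\mathcal M|/n\to1$.

(iii) Let $t=\{I([\theta])\vee n^{-1}\}^{1/(2+\gamma)}$. The condition $s\gamma>p$ says that $s/(2s+p)>1/(2+\gamma)$, so $e_n/t\le n^{-c}$. The support of $e_\theta$ thus lies in $\{\max_j\mu_j([\theta],\cdot)\ge-t\}$. Also, $nt^\gamma\ge n^{2/(2+\gamma)}$. By Assumption 3.3 and Bernstein's inequality, it is overwhelming that each such set contains at most $Cnt^\gamma$ observations. Therefore

$$
\|e_\theta\|_n^2\le C(e_n/t)^2\,nt^{2+\gamma}\le n^{-c}\{1+nI(\theta)\}. \qquad\square
$$

The next lemma is the main step. It does not involve the region $A$, which is why one confidence set serves all regions.

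**Lemma B.6.** *Fix $\varepsilon\in(0,1/2]$ and take $\delta$ small enough. Condition on any pilot sample and covariates in $\mathcal G$. Then $\mathcal C_n^*$ contains a far point with probability at most $e^{-c\ell^2}$. Moreover, for each near $\vartheta$ there is a nonnegative variable $M_\vartheta$ with $\mathbb EM_\vartheta\le\Gamma^K$ such that*

$$
e^{(1-\varepsilon)nI(\theta,\vartheta)}\le M_\vartheta\qquad\text{for all near }\theta\in\mathcal C_n^* .
$$

*Proof.* Write

$$
U(\theta,g):=\sum_{i\in\mathcal M}g(X_i)'\{m(\theta,W_i)-\mu(\theta,X_i)\}.
$$

All instruments are uniformly bounded on $\mathcal G$. Hence $|U(\theta,g)-U([\theta],g)|\le C$, and for small $\delta$ no term with $2^{-k}=\delta$ is omitted from (8).

*Step 1: what acceptance implies.* By Lemmas B.1 and B.5 (i),

$$
\|\hat\lambda_{[\theta][\vartheta]}(x)-\lambda_{\theta\vartheta}(x)\|\le Ce_\theta(x), \tag{B.5}
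$$

since both instruments vanish where $e_\theta$ does. Put $\Delta_\theta=\eta+\|e_\theta\|_n$. By construction of the dictionary, there is $g=g_{\theta\vartheta}\in\mathcal D_s([\theta])$ with $\|g-\lambda_{\theta\vartheta}\|_n\le C\Delta_\theta$.

Suppose the $j$th coordinate of $g(x)$ or of $\lambda_{\theta\vartheta}(x)$ is nonzero. The Kuhn–Tucker equality, for the estimated or the true moments respectively, then gives $|\mu_j(\theta,x)|\le C\{\sqrt{\iota_\theta(x)}+e_\theta(x)\}$. By (B.1) and Cauchy–Schwarz,

$$
\sum_{i\in\mathcal M}g(X_i)'\mu(\theta,X_i)\ge2\hat I(\theta,\vartheta)-CR_\theta,\qquad\|g\|_n^2\le C_0\hat I(\theta,\vartheta)+CR_\theta,
$$

where $R_\theta:=\Delta_\theta\{\hat I(\theta,\theta)^{1/2}+\Delta_\theta\}$ and $C_0$ does not depend on $\delta$.

If $\theta\in\mathcal C_n^*$, each term of (8) is less than $1/\alpha$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, it follows that

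$$
U([\theta],g_{\theta\vartheta})\le-(2-C_0\delta)\hat I(\theta,\vartheta)+CR_\theta+\delta^{-1}\log|\mathcal D_s([\theta])|+C . \tag{B.6}
$$

Take $\delta$ so small that $(C_0+2)\delta\le\varepsilon/2$.

*Step 2: far points.* Take $\vartheta=\theta$ and write $\hat I=\hat I(\theta,\theta)$. Lemma B.5 gives $\hat I\ge\ell^2/2$ and $R_\theta=o(\hat I)$, uniformly in $\theta$. The dictionary has at most $N$ elements. If $\theta$ is accepted, (B.6) therefore implies

$$
U([\theta],g)\le-\hat I<-c\ell\|g\|_n .
$$

For each of the at most $N^2$ pairs $([\theta],g)$, Hoeffding's inequality bounds the probability of $U([\theta],g)<-c\ell\|g\|_n$ by $e^{-c\ell^2}$. This proves the first claim.

*Step 3: near points.* For near $\theta$, we have $\hat I(\theta,\theta)\le2\ell^2$, $\|e_\theta\|_n=o(\eta)$ and $R_\theta\le C$. Apply Lemma B.3 (a) to the counting measure of the main-sample covariates. By (B.5), two elements of $\mathcal D_s([\theta])$ cannot correspond to the same class, because they are more than $\eta$ apart. Hence $|\mathcal D_s([\theta])|\le\Gamma$.

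Now fix a near $\vartheta$. By the second family in Lemma B.3 (a), the near points $\theta$ split into at most $\Gamma^K$ groups, with representatives $\theta'$, such that

$$
\|\lambda_{\theta\vartheta}-\lambda_{\theta'\vartheta}\|_n\le\eta,\qquad\|\theta-\theta'\|\le\ell^{-3}.
$$

These instruments have $\|\cdot\|_n$-norm at most $C\ell$. By (B.1), $|\hat I(\theta,\vartheta)-\hat I(\theta',\vartheta)|\le C$.

The difference $U([\theta],g_{\theta\vartheta})-U(\theta',\lambda_{\theta'\vartheta})$ is a sum of independent centered terms whose squared bounds sum to $O(\eta^2)$. There are only polynomially many distinct differences of this form. By Hoeffding's inequality, they are all at most one in absolute value, outside an event $E_\vartheta$ of probability at most $e^{-c\ell^4}$.

Write $U'=U(\theta',\lambda_{\theta'\vartheta})$ and $\hat I'=\hat I(\theta',\vartheta)$. Outside $E_\vartheta$, acceptance of $\theta$ and (B.6) give

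$$
-U'-(1+\delta)\hat I'\ \ge\ \{1-(C_0+1)\delta\}\hat I'-K\log\Gamma\ \ge\ (1-\varepsilon)nI(\theta,\vartheta)-K\log\Gamma ,
$$

where the last step uses Lemma B.5 (ii). The required bound therefore holds with

$$
M_\vartheta:=e^{\ell^2}1_{E_\vartheta}+\Gamma^K\sum_{\theta'}e^{-U'-(1+\delta)\hat I'} .
$$

The terms of $U'$ are independent, centered and bounded by $n^{-c}$. Their variances sum to $2\hat I'$, by (B.1). Hence $\mathbb Ee^{-U'}\le e^{(1+\delta)\hat I'}$, and $\mathbb EM_\vartheta\le\Gamma^K$ after enlarging $K$. □

*Proof of Theorem 5.1 (b).* It suffices to treat $\varepsilon\le1/2$. Let $t=(1-\varepsilon)n$. Take $\nu$ from Lemma B.2 (b) for the near part of $A$, with $\nu=0$ if that part is empty. If $\mathcal C_n^*$ contains a near point $\theta\in A$, then on $\mathcal G$,

$$
1\le\sum_\vartheta e^{tI(\theta,\vartheta)}\nu(\vartheta)\le\sum_\vartheta M_\vartheta\,\nu(\vartheta).
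$$

Markov's inequality and Lemmas B.5 and B.6 give, for every $L$,

$$
P^n(\mathcal C_n^*\cap A\ne\emptyset)\le\Gamma^K\operatorname{Cap}_{(1-\varepsilon)n}(A)+n^{-L}.
$$

This proves the polynomial case. The general case follows from Lemma B.2 (d), with the choices made after (B.4). □

*Proof of Theorem 5.2.* Apply Theorems 4.1 and 5.1 with $\varepsilon/2$ and $L+1$. In the polynomial case, apply Theorem 4.1 at sample size $n'=\lfloor(1-\varepsilon)n\rfloor$. Then $(1+\varepsilon/2)n'\le(1-\varepsilon/2)n$, and $\operatorname{Cap}_t$ is nonincreasing in $t$. □

### B.4. Proofs for Section 6

*Proof of Theorem 6.1.* Define $w$, $D$, $R$ and $a_k$ by

$$
nw^5=\ell^{-3/4},\qquad nw^5\log D=\frac{\log\ell}{100},\qquad R=\lceil\ell^{1/5}\rceil,\qquad a_k=D^{-k}.
$$

Since $(R+1)\log D=o(\ell)$, we have $4w\le a_{R+1}<a_1\le1/4$. Consider only parameters with $\theta_3=w^2$, and write $z=x-(\theta_1,\theta_2)$. The violation $v_\theta:=\mu_+(\theta,\cdot)$ is at most $w^2$ and is supported in $\{|z_1z_2|\le w\}$. In the plane,

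$$
\operatorname{area}\{a\le|z_1|\le b,\ |z_1z_2|\le w\}=4w\log(b/a). \tag{B.7}
$$

In particular, $n\int v_\theta^2\le C\ell^{1/4}$. For $k\le R$, call $\{a_{k+1}<|z_1|\le a_k\}$ the $k$th piece of $\theta$. Partition $[1/4,3/4]^2\times\{w^2\}$ into congruent rectangles *of type $k$*. Their sides are chosen between $1/8$ and $1/4$ of $a_{k+1}$ and of $w/a_k$, respectively.

*Step 1: each rectangle can be excluded by a dedicated test.* Let $A$ have type $k$, and measure $z$ from its center. The set $B=\{a_{k+1}\le|z_1|\le a_k,\ |z_1z_2|\le w/4\}$ has probability $w\log D$. On $B$, every $\theta\in A$ satisfies

$$
|x_1-\theta_1|\,|x_2-\theta_2|\le\frac{9|z_1|}{8}\cdot\frac{3w}{8|z_1|}<\frac w2 .
$$

Hence $\mu(\theta,x)\ge t:=w^2/2$ on $B$. Put

$$
T=\prod_{i\le qn}\left\{1+\tfrac t2(Y_i+t)1_B(X_i)\right\}.
$$

Let $\mathcal C'=\Theta\setminus A$ if $T\ge1/\alpha$, and $\mathcal C'=\Theta$ otherwise. If $A$ meets $\Theta_I(Q)$, then $\mathbb E_Q[Y\mid X]\le-t$ on $B$, so $\mathbb E_QT\le1$. Thus $\mathcal C'$ is valid. Under $P$, we have $\mathbb E\{1+t(Y+t)/2\}^{-1}\le1-t^2/5$. It follows that

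$$
P^n(\mathcal C'\cap A\ne\emptyset)\le\alpha^{-1}\mathbb E_PT^{-1}\le\alpha^{-1}e^{-\lfloor qn\rfloor t^2w\log D/5}\le\ell^{-c}.
$$

*Step 2: restoring one random piece goes unnoticed.* Let $Q_\theta$ have density $1-v_\theta(x)y$ with respect to $P$, so that $\theta\in\Theta_I(Q_\theta)$. Let $v_{\theta,k}$ equal $v_\theta$ off the $k$th piece and zero on it. Let $Q_{\theta,k}$ have density $1-v_{\theta,k}(x)y$.

Under $Q_\theta^n$, the ratios $dQ_{\theta,k}^n/dQ_\theta^n$ have mean one. They are uncorrelated across $k$, because the pieces are disjoint. By (B.7), their second moments are at most

$$
\exp\Big(2n\int_{\text{piece }k}v_\theta^2\Big)\le\ell^{8/100}=o(R).
$$

Hence $R^{-1}\sum_kQ_{\theta,k}^n$ approaches $Q_\theta^n$ in total variation, uniformly in $\theta$. By validity,

$$
R^{-1}\sum_kQ_{\theta,k}^n(\theta\in\mathcal C_n)\ge1-\alpha-o(1).
$$

Average this inequality over $\theta$. There are then a type $k$ and a rectangle $A$ of that type such that the uniform mixture $\bar Q$ of $Q_{\theta,k}^n$ over $A$ satisfies

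$$
\bar Q(\mathcal C_n\cap A\ne\emptyset)\ge1-\alpha-o(1). \tag{B.8}
$$

*Step 3: the mixture is close to $P^n$.* For independent uniform $\theta,\vartheta\in A$,

$$
\mathbb E_P\left(d\bar Q/dP^n\right)^2\le\mathbb E\exp\Big(n\int v_{\theta,k}v_{\vartheta,k}\Big). \tag{B.9}
$$

Let $V=e^{\sqrt\ell}$. Outside an event of probability $C/V$, we have $|\theta_1-\vartheta_1|\ge a_{k+1}/V$ and $|\theta_2-\vartheta_2|\ge w/(a_kV)$. The exceptional pairs contribute at most $Ce^{C\ell^{1/4}}/V=o(1)$ to (B.9).

For any other pair, take $x$ where both functions are positive. The two values of $|z_1|$ differ by at most $a_{k+1}/4$, and both avoid $(a_{k+1},a_k]$. So either both are at most $a_{k+1}$, or both exceed $a_k$. In the first case, one of them lies in $[a_{k+1}/(2V),a_{k+1}]$. In the second case, one of the two parameters has $|z_2|\ge w/(2a_kV)$, and its value of $|z_1|$ then lies in $[a_k,2Va_k]$. By (B.7),

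$$
n\int v_{\theta,k}v_{\vartheta,k}\le16\,nw^5\log(2V)=O(\ell^{-1/4}).
$$

Thus (B.9) is at most $1+o(1)$, and $\bar Q$ approaches $P^n$ in total variation. Inequality (B.8) therefore holds under $P^n$ as well. Step 1, applied to this rectangle, completes the proof. □
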